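# Adapting to Noise via Visitation Bonuses: Tight Limits in One-Step MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein bonuses explore less in less noisy environments, but they require variance estimates. The MADE bonus of Zhang et al. (2021) uses only a total and a recent visitation count, yet it was observed to behave much like a Bernstein bonus. We determine how far such bonuses can adapt to noise when the agent maximizes empirical mean plus bonus. Our setting is one-step MDPs (tabular contextual bandits) with $M$ state-action pairs and $K\ge M$ episodes.

Suppose the worst-case regret must be $\tilde O(\sqrt{MK})$. Then MADE, under any temperature and buffer schedule, has regret $\tilde\Omega(\sqrt{MK})$ on some *noiseless* instance. So does every bonus that is nonincreasing in total and recent counts. If we require only that, at equal total counts, older visits earn no smaller a bonus, the best possible noiseless regret becomes $\tilde\Theta(M^{3/4}K^{1/4})$. This rate is attained by a bonus that sees only the episode number and the total count. Its regret is $\tilde O(\sigma\sqrt{MK}+M^{3/4}K^{1/4})$ whenever rewards lie within $\sigma$ of their means, and it does not need to know $\sigma$.

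## 1 Introduction

The amount of exploration an environment requires depends on its noise. Bernstein-style bonuses measure the noise and shrink accordingly, so they are near-minimax in the worst case and have very small regret in deterministic problems (Audibert et al., 2009; Zanette and Brunskill, 2019; Zhou et al., 2023). Bonuses computed from visitation alone are easier to implement, and it is natural to ask how much of this behavior they can retain.

Zhang et al. (2021) proposed MADE, whose tabular bonus is proportional to
$$
\frac{1}{\sqrt{N_k(s,a)\,B_k(s,a)}}. \tag{1}
$$
Here $N_k$ is the total count and $B_k$ is the count in a buffer of recent experience. The second factor favors pairs whose visits are old. In their experiments, (1) closely tracked the Bernstein bonus. They suggested that it may likewise pick up structure of the environment, noting that the Bernstein bonus reflects the degree of stochasticity. Lee and Oh (2025) have since proved that a bonus proportional to $1/N_k$ attains the minimax rate. This shows that variance estimates are unnecessary in the worst case, but it does not address adaptation to noise.

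Adaptation cannot be dismissed on the grounds that the bonus never sees a reward. Rewards drive the planner, the planner produces visits, and so visits carry information about the noise. We quantify how much of this information a bonus can use, for exact planning in one-step MDPs. Our contributions are as follows.

**1. Lower bounds for MADE and its extensions.** Suppose a bonus has regret at most $\lambda M$ on all noiseless instances, where $1\le\lambda\lesssim\sqrt{K/M}$. If it is nonincreasing in all buffer counts, its worst-case regret is $\Omega(K/\lambda)$. If it only shares MADE's preference for older visits, its worst-case regret is $\Omega(K/\lambda^2)$. The second class contains every function of the episode number and the count.

**2. A count-only bonus that adapts to noise.** We set the Hoeffding bonus to zero in every other episode and at a sparse, moving set of counts. The resulting bonus adapts to an unknown noise amplitude and matches the second lower bound up to logarithms. The bonus $\lambda/N_k$ similarly matches the first. In both classes, the optimal trade-off is therefore reached without a recent buffer.

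**3. The role of the recency condition.** With one state and two actions, a visitation bonus subject to neither condition achieves logarithmic noiseless regret together with near-minimax worst-case regret.

| Bonus class | Best noiseless regret, given worst-case regret $\tilde O(\sqrt{MK})$ |
|---|---|
| Monotone (includes MADE, Hoeffding and $1/N$) | $\tilde\Theta(\sqrt{MK})$ |
| Weakly monotone (includes all count-only bonuses) | $\tilde\Theta(M^{3/4}K^{1/4})$ |
| Any function of visit times (one state, two actions) | $O(\log K)$ |

## 2 Background

**One-step MDPs.** In episode $k$, a state $s_k$ is drawn independently from an unknown distribution $\rho$. The agent chooses $a_k\in\mathcal A_{s_k}$ and receives an independent reward in $[0,1]$ from an unknown distribution with mean $\mu(s_k,a_k)$. Let $M=\sum_s|\mathcal A_s|$, and assume $K\ge M\ge2$. The regret is
$$
\mathbb E\sum_{k=1}^K\Big(\max_a\mu(s_k,a)-\mu(s_k,a_k)\Big).
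$$

**Planning with a bonus.** Let $N_k(s,a)$ and $\hat\mu_k(s,a)$ be the count and the empirical mean before episode $k$. If $s_k$ has an untried action, the agent takes the first one. Otherwise it takes
$$
a_k\in\arg\max_a\ \hat\mu_k(s_k,a)+b_k(s_k,a),\tag{2}
$$
with ties going to the first action. This is exact planning in the empirical MDP with intrinsic reward $b_k$. All our results concern this planner.

**Noise level.** An instance has noise level at most $\sigma\in[0,1]$ if every reward is almost surely within $\sigma$ of its mean. For a given bonus, let $\mathcal R_\sigma$ be the supremum of the regret over such instances with $M$ pairs. Thus $\mathcal R_0$ is the noiseless regret and $\mathcal R_1$ is the worst-case regret.

A Bernstein bonus achieves $\mathcal R_\sigma=\tilde O(\sigma\sqrt{MK}+M)$ (Audibert et al., 2009). Every algorithm has $\mathcal R_\sigma=\Omega(\sigma\sqrt{MK})$, by rescaling the $\Omega(\sqrt{MK})$ lower bound for $M$-armed Bernoulli bandits (Auer et al., 2002). Tildes hide powers of $\log K$. We write $\iota=\lceil C_0\log K\rceil$ for a sufficiently large absolute constant $C_0$.

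## 3 Limits of visitation bonuses

### 3.1 Two classes of bonuses

A *visitation bonus* has the form
$$
b_k(s,a)=F_{k,s,a}(\mathcal T)\in\mathbb R\cup\{+\infty\},
$$
where $\mathcal T\subseteq\{1,\dots,k-1\}$ is the set of episodes in which $(s,a)$ was visited. The functions $F$ may depend on $K$, on the state and action sets, and on an independent random seed.

Write $\mathcal T'\succeq\mathcal T$ if $\mathcal T'$ has at least as many visits as $\mathcal T$ in a recent buffer of every length:
$$
|\mathcal T'\cap[i,k)|\ \ge\ |\mathcal T\cap[i,k)|\qquad\text{for all }1\le i<k.
$$

- A bonus is **monotone** if $\mathcal T'\succeq\mathcal T$ implies $F_{k,s,a}(\mathcal T')\le F_{k,s,a}(\mathcal T)$.
- It is **weakly monotone** if this implication holds whenever $|\mathcal T'|=|\mathcal T|$.

The MADE bonus (1) is monotone for every schedule of nonnegative temperatures, buffer lengths and smoothing constants. So is any nonincreasing function of several buffer counts.

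A weighted count whose nonnegative weights increase with time is a nonnegative combination of buffer counts. Hence our results also cover the empirical version of MADE's geometric mixture. The extra weight that this mixture puts on the first episode is harmless, because we only compare histories that agree in that episode.

Weak monotonicity retains only the principle that making visits older cannot lower the bonus. It puts no restriction on the dependence on the total count.

### 3.2 Trade-offs between noiseless and worst-case regret

The following theorem and its corollary are proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $M$ be even and $1\le\lambda\le c\sqrt{K/M}$. Suppose planner (2) uses a visitation bonus with $\mathcal R_0\le\lambda M$.*

*(a) If the bonus is monotone, then $\mathcal R_1\ge cK/\lambda$.*

*(b) If the bonus is weakly monotone, then $\mathcal R_1\ge cK/\lambda^2$.*

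**Corollary 1.** *Let $M$ be even, and suppose $\mathcal R_1\le D\sqrt{MK}$ with $D\ge1$. For an absolute constant $c'>0$,*
$$
\mathcal R_0\ge\begin{cases}c'\sqrt{MK}/D&\text{if the bonus is monotone,}\\[2pt] c'M^{3/4}K^{1/4}/\sqrt D&\text{if it is weakly monotone.}\end{cases}
$$

Thus, if MADE is tuned to be near-minimax, removing all noise improves its guarantee by at most logarithmic factors.

The proof couples a noiseless run with a noisy run in which the best action is unlucky. For a monotone bonus, the first $m$ rewards can buy this action at most $m$ extra visits. It suffices for its empirical mean to be low afterwards, which happens with constant probability. A weakly monotone bonus can remember an early success, so the empirical mean must be low from the start. Requiring this costs a factor of order $1/\lambda$ in probability.

**Remark 1.** The lower bounds carry over to episodic MDPs with a fixed start and any horizon $H\ge2$. Prepend a one-action state that moves uniformly to the states of our construction, and send every subsequent action to one absorbing state with zero reward. Any finite continuation value then cancels in (2). In the noiseless instance, the optimal value function has zero next-state variance everywhere.

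Part (a) is tight up to a logarithm. The matching bonus is that of Lee and Oh (2025), and Appendix C gives the short calculation.

**Proposition 1.** *For $1\le\lambda\le\sqrt{K/M}$, the monotone bonus $\lambda/N_k(s,a)$ has $\mathcal R_0\le2\lambda M$ and $\mathcal R_1=O(K\log K/\lambda)$.*

## 4 Adapting to noise without observing it

### 4.1 The notched bonus

Fix an integer $L\in[M,K]$ and let $\Gamma=\iota^4$. Divide the episodes into consecutive stages, with $2Lt$ episodes in stage $t$. The *notches* of stage $t$ are the counts $t,\Gamma t,\Gamma^2t,\dots$. For an episode $k$ in stage $t$, set
$$
b_k(s,a)=\begin{cases}3\sqrt{\iota/N_k(s,a)}&\text{if $k$ is even and $N_k(s,a)$ is not a notch,}\\ 0&\text{otherwise.}\end{cases}\tag{3}
$$
This is one function of $(k,N_k)$, shared by all pairs, so it is weakly monotone.

**Theorem 2.** *In one-step MDPs, planner (2) with bonus (3) satisfies, simultaneously for all $\sigma\in[0,1]$,*
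$$
\mathcal R_\sigma\le12\,\iota^{15}\sigma\sqrt{LK}+15\sqrt\iota\,M(K/L)^{1/4}.
$$
*In particular, $L=M$ gives $\mathcal R_\sigma=\tilde O(\sigma\sqrt{MK}+M^{3/4}K^{1/4})$.*

The proof is in Appendix B. With $L=M$, both terms are necessary up to logarithms: the first for every algorithm, and the second for every near-minimax weakly monotone bonus. The bound matches the Bernstein guarantee up to logarithms whenever $\sigma\ge(M/K)^{1/4}$.

Taking $L=\lceil K/\lambda^4\rceil$ with $1\le\lambda\le(K/M)^{1/4}$ gives $\mathcal R_0=\tilde O(\lambda M)$ and $\mathcal R_1=\tilde O(K/\lambda^2)$. Hence the whole trade-off of Theorem 1(b) is attained, down to the minimax rate.

**Why notches help.** The following is intuition only. An action can pass a notch only by winning without a bonus, so its count records how long it has remained competitive. In a noiseless instance, a suboptimal action never passes the lowest notch.

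An optimal action held at that notch in stage $t$ may be underestimated by about $\sigma/\sqrt t$. However, it stays there only if its centered reward sum has remained essentially negative, which has probability about $1/\sqrt t$. The expected underestimate is then about $\sigma/t$, the accuracy one would ordinarily get from $t^2$ samples.

### 4.2 Dropping the recency condition

Theorem 1(b) is false for unrestricted visitation bonuses, as we show in Appendix C.

**Proposition 2.** *For one state and two actions, there is a visitation bonus with regret $O(\log K)$ on every noiseless instance and $O(\sqrt{K\log K})$ on every instance.*

## 5 Related work

**Variance-free bonuses.** The closest works are Zhang et al. (2021), whose observations prompted our question, and Lee and Oh (2025), who prove minimax regret for a $1/N$ bonus in tabular MDPs. Simchi-Levi et al. (2023) use a similar bonus to control regret tails in bandits. We are not aware of an earlier lower bound on noise adaptation for either of our classes, or of an earlier count-only bonus that adapts to the noise level.

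**Adaptation to noise.** Besides empirical Bernstein methods, adaptation can be obtained by comparing subsample means (Chan, 2020; Baudry et al., 2020) or through ensembles (Cassel and Rosenberg, 2026). These methods use several statistics of each action's rewards. Planner (2) with bonus (3) keeps one mean and one count per action.

**Trade-offs and learning failures.** Hadiji and Stoltz (2020) prove a product trade-off between distribution-dependent and distribution-free regret when no bound on the rewards is known. Their obstruction is information-theoretic. Here the range is known, and the obstruction lies in the form of the bonus. Banihashem et al. (2023) combine anti-concentration with a maximal inequality to show that insufficiently optimistic agents can fail. The probability estimate in Theorem 1(a) follows the same pattern.

**Probabilistic tools.** Theorem 1(b) uses a form of the cycle lemma of Dvoretzky and Motzkin (1947). Lemma 2 is a consequence of weak-type martingale inequalities of the kind proved by Burkholder (1966). We include proofs of both.

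## 6 Discussion

For exact planning, no monotone combination of total and recent counts reproduces the Bernstein bonus's adaptation to noise. In one-step MDPs, a non-monotone function of the total count recovers the leading term, at an unavoidable additive cost of order $M^{3/4}K^{1/4}$ up to logarithms. These conclusions do not conflict with the experiments or the convergence theorem of Zhang et al. (2021), and they do not cover the PPO and Q-learning variants tested there.

Theorem 2 has three limitations. It concerns one-step MDPs, it measures noise by amplitude rather than variance, and its logarithmic factors are too large for practical use. Whether the exponent $1/4$ is attainable in general multi-step MDPs remains open.

## Appendix A: Analysis of the lower bounds

Throughout the appendices, each pair has an infinite i.i.d. sequence of rewards drawn in advance, and its $n$-th visit reveals the $n$-th entry. These sequences are independent of one another and of the start states.

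### A.1 Proof of Theorem 1

Let $m=\lceil C_1\lambda^2\rceil$ and $\Delta=1/(4\sqrt m)$, where $C_1\ge32^2$ is a large absolute constant. For small enough $c$, we have $m\le K/(8M)$.

Take $M/2$ equally likely states with two actions each. Action 2 always pays $1/2$. We use two instances:

- In the *reference* instance, action 1 always pays $1/2-\Delta$.
- In the *noisy* instance, action 1 pays Bernoulli$(1/2+\Delta)$.

Run both with the same start states and the same random seed. Fix a state $s$. Let $n_s$ be the final count of $(s,1)$ in the reference run. Let $X_1,X_2,\dots$ be the rewards of $(s,1)$ in the noisy instance, with running means $\bar X_n$. The argument rests on a comparison of the two runs, which we prove after the theorem.

**Proposition 3.** *Let $h\ge0$ be an integer. Suppose either that the bonus is monotone, or that it is weakly monotone and $h=0$. If $\bar X_n\le1/2-\Delta$ for all $h<n\le h+n_s$, then the noisy run visits $(s,1)$ at most $h+n_s$ times.*

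Call $s$ *exposed* if $n_s\le m$ and at least $K/M$ episodes start at $s$. The reference regret is $\Delta\sum_s\mathbb E n_s\le\lambda M$. By Markov's inequality, the average of $\mathbb P(n_s>m)$ over the states is at most
$$
\frac{2\lambda}{\Delta m}=\frac{8\lambda}{\sqrt m}\le\frac14.
$$
The number of episodes starting at $s$ is binomial with mean $2K/M$. By Chebyshev's inequality, it is below $K/M$ with probability at most $2M/K\le1/4$. So the expected number of exposed states is at least $M/4$. Being exposed is independent of the noisy rewards.

Take $h=m$ for part (a) and $h=0$ for part (b), and define
$$
q=\mathbb P\big(\bar X_n\le1/2-\Delta\text{ for all }h<n\le h+m\big).
$$
If this event occurs at an exposed state, Proposition 3 shows that the noisy run takes action 1 there at most $2m\le K/(2M)$ times. It therefore takes the suboptimal action 2 at least $K/(2M)$ times. Hence
$$
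\mathcal R_1\ge\frac M4\cdot q\cdot\frac{\Delta K}{2M}=\frac{qK}{32\sqrt m}.\tag{4}
$$

It remains to bound $q$. Put $V_n=\sum_{i\le n}(1/2+\Delta-X_i)$, so that $\bar X_n\le1/2-\Delta$ is equivalent to $V_n\ge2\Delta n$. The increments are centered and bounded, with variance in $[1/5,1/4]$. For large $C_1$, the Berry–Esseen theorem gives
$$
\mathbb P(V_m\ge2\sqrt m)\ge c_1
$$
for an absolute constant $c_1>0$.

**Part (a).** By Kolmogorov's inequality, $\max_{m<n\le2m}|V_n-V_m|\le\sqrt m$ with probability at least $3/4$, independently of $V_m$. When both events hold, $V_n\ge\sqrt m\ge2\Delta n$ for all $m<n\le2m$. Thus $q\ge3c_1/4$, and (4) proves (a).

**Part (b).** We first show that if $y_1,\dots,y_m\le1$ have sum $y>0$, then at least $y$ of their $m$ cyclic shifts have all partial sums positive.

Extend the sequence periodically, with partial sums $P_n$. Call $n$ *good* if $P_l>P_n$ for every $l>n$. Good indices exist because $P_n\to\infty$, and they form an $m$-periodic set. If $n<n'$ are consecutive good indices, then $n'$ is the last minimizer of $P$ on $(n,\infty)$, so $P_{n'}\le P_{n+1}\le P_n+1$. One period raises $P$ by $y$, so it contains at least $y$ good indices.

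Apply this to $y_i=1/2-\Delta-X_i$. With probability at least $c_1$, their sum $V_m-\sqrt m/2$ is at least $\sqrt m$. All cyclic shifts have the same distribution, so $q\ge c_1/\sqrt m$. Now (4) proves (b). ∎

**Proof of Proposition 3.** Let $N_k$ and $N'_k$ be the counts of $(s,1)$ before episode $k$ in the reference and noisy runs. Suppose $k$ is the first episode after which $N'-N$ exceeds $h$. Then
$$
N'_k-N_k=h\ge N'_i-N_i\qquad\text{for all }i\le k.
$$
In episode $k$, the noisy run takes action 1 at $s$ and the reference run takes action 2. The runs agree on their first two visits to $s$, so both actions have been tried in both runs.

The display gives $N'_k-N'_i\ge N_k-N_i$ for all $i\le k$. Thus the visit sets of action 1 satisfy $\mathcal T'_1\succeq\mathcal T_1$. The start states agree, so the visit sets of action 2 satisfy $\mathcal T_2\succeq\mathcal T'_2$. When $h=0$, the compared sets also have equal sizes. Under either hypothesis, the bonus of action 1 is no larger in the noisy run than in the reference run, and the bonus of action 2 is no smaller.

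Since $h<N'_k\le h+n_s$, the empirical mean of action 1 is also no larger in the noisy run. The empirical mean of action 2 is the same in both. So if the noisy run takes action 1, the reference run does too, a contradiction. ∎

### A.2 Proof of Corollary 1

In the two cases, take respectively
$$
\lambda=\frac c{2D}\sqrt{K/M}\qquad\text{and}\qquad\lambda=\frac c{\sqrt{2D}}(K/M)^{1/4}.
$$
If $\lambda\ge1$ and $\mathcal R_0\le\lambda M$, Theorem 1 gives $\mathcal R_1\ge2D\sqrt{MK}$, contrary to assumption. If $\lambda<1$, consider one state with $M$ actions, of which one pays 1 and the rest pay 0. Trying each action once gives $\mathcal R_0\ge M-1$. In all cases, $\mathcal R_0\ge\lambda M/2$. ∎

## Appendix B: Analysis of the notched bonus

### B.1 Proof of Theorem 2

Let $T=\lceil\sqrt{K/L}\rceil\le2\sqrt{K/L}$. Extend the run to the end of stage $T$, which can only increase the regret. The run then has $LT(T+1)\in[K,8K]$ episodes. We take $C_0$ large enough that $\iota\ge\max\{256,3\log(8K)\}$ and that the union bounds below hold.

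For any pair, let $v\le\sigma^2$ be its reward variance and $U_n$ the sum of its first $n$ centered rewards. Let $\mathcal E$ be the event that, for all pairs and all $0\le m<n\le8K$,
$$
|U_n-U_m|\le\min\Big\{\sigma\sqrt{\iota(n-m)},\ \sqrt{v\iota(n-m)}+\sigma\iota\Big\}.\tag{5}
$$
Hoeffding's and Bernstein's inequalities give $\mathbb P(\mathcal E^c)\le4M(8K)^2e^{-\iota/2}\le(8K)^{-2}$.

Fix a state $s$ with probability $p>0$ and $A$ actions, and put $\kappa=1+A/(pL)$. Fix an optimal action $a^\star$ with mean $\mu^\star$. Write $N^\star$ and $\hat\mu^\star$ for its count and empirical mean at the start of an episode. The main step, proved in Section B.2, controls how much this action is underestimated.

**Proposition 4.** *There are an event $\mathcal V$, determined by the start states and satisfying $\mathbb P(\mathcal V^c)\le(8K)^{-2}$, and a random variable $Z\ge0$, such that:*

*(i) on $\mathcal E\cap\mathcal V$, every episode of a stage $t\le T$ with $N^\star\ge1$ has $\mu^\star-\hat\mu^\star\le Z/t$;*

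*(ii) on $\mathcal V$, $\mathbb E[Z\mid\text{start states}]\le\iota^{10}\kappa\sigma$.*

Let $t(k)$ be the stage of episode $k$, and set $W=\sum_{k:s_k=s}t(k)^{-2}$. Then
$$
\mathbb EW=\sum_{t\le T}\frac{2pL}t\le\iota pL.
$$
We work on $\mathcal E\cap\mathcal V$ and write $\Delta_a=\mu^\star-\mu(s,a)$.

**Actions with final count at most $T$.** If $a$ is chosen in stage $t$ with count $N\ge1$, then all actions at $s$ have been tried. Bonuses are nonnegative, so (2), (5) and Proposition 4(i) give
$$
\Delta_a\le4\sqrt{\iota/N}+Z/t.
$$
Using $1/t\le T/t^2$, these actions contribute at most $A(1+8\sqrt{\iota T})+TZW$ in total.

**Actions with final count above $T$.** Choose $j\ge0$ so that the final count of $a$ lies in $(\Gamma^jT,\Gamma^{j+1}T]$. Let $k$ be the first episode after which its count exceeds $\Gamma^jt(k)$, and put $t=t(k)$. The threshold is a nondecreasing integer, so $a$ was chosen in episode $k$ with count exactly $\Gamma^jt$. Its bonus was zero, and hence its empirical mean was at least $\hat\mu^\star$. It follows that
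$$
\Delta_a\le\sigma\sqrt{\frac{\iota}{\Gamma^jt}}+\frac Zt.
$$
Put $w_a=\Gamma^j/t$. The total regret of $a$ is at most
$$
\Gamma^{j+1}T\Delta_a\le\Gamma T\big(\sigma\sqrt{\iota w_a}+Zw_a\big).
$$
Each of the first $\Gamma^jt$ visits to $(s,a)$ contributes at least $t^{-2}$ to $W$. Therefore $\sum_aw_a\le W$ and $\sum_a\sqrt{w_a}\le A+W$.

**Summing.** On $\mathcal E\cap\mathcal V$, the regret at $s$ is at most
$$
9A\sqrt{\iota T}+\Gamma T\big(\sigma\sqrt\iota\,(A+W)+2ZW\big).
$$
Since $W$ is determined by the start states, Proposition 4(ii) gives
$$
\mathbb E[ZW\mathbf 1_{\mathcal V}]\le\iota^{11}\sigma\kappa pL=\iota^{11}\sigma(pL+A).
$$
The complement of $\mathcal E\cap\mathcal V$ contributes at most 1. So the expected regret at $s$ is at most
$$
10A\sqrt{\iota T}+3\iota^{15}\sigma T(pL+A).
$$
Summing over states, and using $M\le L$ and $T\le2\sqrt{K/L}$, proves the theorem. ∎

### B.2 Proof of Proposition 4

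From now on, $U_n$ and $v$ refer to $a^\star$. Define
$$
\epsilon=1/\Gamma,\qquad\theta_j=\kappa\Gamma^{j+2},\qquad q_t=\frac{\epsilon t^2}{16\kappa}.
$$
For each stage $t$, consider the two windows of earlier stages
$$
I_1(t)=[(1-2\epsilon)t,\,(1-\epsilon)t),\qquad I_2(t)=[(1-\epsilon)t,\,t).
$$
Let $\mathcal V$ be the event that, for every $t\in[\theta_0,T]$, each window contains at least $2Aq_t$ odd and at least $2Aq_t$ even episodes starting at $s$.

Each window has at least $\epsilon t/2$ stages, and each of these stages has at least $Lt/2$ episodes of either parity. Since $pL\ge A/\kappa$, each of the relevant counts has mean at least $4Aq_t$. Also $q_t\ge\Gamma^3/16\ge\iota$. Chernoff's bound gives $\mathbb P(\mathcal V^c)\le4Te^{-\iota/2}\le(8K)^{-2}$.

**Lemma 1.** *Suppose $\mathcal E\cap\mathcal V$ holds and $\theta_j\le t\le T$. Each of $I_1(t)$ and $I_2(t)$ contains*

*(i) an episode with $N^\star\ge1$ and $\hat\mu^\star\le\mu^\star+\sigma\sqrt{\iota/q_t}$;*

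*(ii) an episode in which $N^\star$ either is a notch of the current stage or exceeds $2\Gamma^jt$.*

*Proof.* Each action is chosen fewer than $2q_t$ times while its count is below $q_t$. So the window has an episode at $s$, of each parity, in which the chosen action has count at least $q_t$. In such an episode, all actions at $s$ have been tried.

In the odd episode all bonuses vanish, so (2) and (5) give (i).

In the even episode, the chosen action's empirical mean plus bonus is at most $\mu^\star+4\sqrt{\iota/q_t}$. If $N^\star$ is not a notch, the same quantity for $a^\star$ is at least $\mu^\star+2\sqrt{\iota/N^\star}$. In that case
$$
N^\star\ge q_t/4\ge\Gamma^{j+1}t/64>2\Gamma^jt.\qquad∎
$$

The next lemma says that a centered walk which rarely stops far above zero cannot run for long.

**Lemma 2.** *Let $U$ be adapted to a filtration in which each increment is independent of the past. Every stopping time $\nu\le n$ satisfies*
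$$
\mathbb E\sqrt{v\nu}\le\sigma+3(\log n)\,\mathbb EU_\nu^+.
$$

*Proof.* We may assume $\sigma>0$. Optional stopping gives $\mathbb E|U_\nu|=2\mathbb EU_\nu^+$. For $x\ge\sigma$, let $\eta$ be the first time that $|U|\ge x$. Since $|U|$ is a submartingale and $|U_{\nu\wedge\eta}|\le2x$,
$$
\mathbb P(\eta\le\nu)\le\frac{\mathbb E|U_\nu|}x,\qquad v\,\mathbb E[\nu\wedge\eta]=\mathbb EU_{\nu\wedge\eta}^2\le2x\,\mathbb E|U_\nu|.
$$
By Markov's inequality, $\mathbb P(\sqrt{v\nu}\ge x)\le6\,\mathbb EU_\nu^+/x$. Integrating over $x\in[\sigma,\sigma\sqrt n]$ proves the claim. ∎

Condition on a sequence of start states in $\mathcal V$; outside $\mathcal V$, set $Z=0$. Let $n(t)$ be the count of $a^\star$ at the end of stage $t$. Define the stage at which $a^\star$ escapes notch $j$ by
$$
t_j=\min\big\{t\in[\theta_j,T]:\ n(t)\ge(1+2\epsilon)\Gamma^jt\big\},
$$
with $t_j=T$ if there is no such stage. Set $t_{-1}=0$. Let $J$ be the least $j\ge0$ with $\theta_j>T$. Then $t_J=T$ and $J+1\le\iota$.

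**Step 1: an escape is permanent.** We show that on $\mathcal E$,
$$
N^\star>\Gamma^jt\quad\text{throughout every stage }t\in(t_j,T].\tag{6}
$$
Suppose $t$ is the first stage in which this fails. Counts do not decrease, so $(1+2\epsilon)\Gamma^jt_j\le\Gamma^jt$, which implies $t_j<(1-\epsilon)t$. By the minimality of $t$, throughout each stage $u\in I_2(t)$ we have
$$
\Gamma^ju<N^\star\le\Gamma^jt<\Gamma^{j+1}u.
$$
This contradicts Lemma 1(ii).

**Step 2: the reward sum is small at an escape.** For $0\le j<J$, let $\nu_j=\lceil(1+2\epsilon)\Gamma^jt_j\rceil$. Then
$$
\nu_j\le(1+3\epsilon)\Gamma^jt_j\le2T^2\le8K.
$$
We show that on $\mathcal E$,
$$
U_{\nu_j}\le3\sqrt{\iota\Gamma^j}\Big(\sigma\sqrt{\theta_j}+\sqrt{vt_{j-1}}+\sqrt{\epsilon vt_j}\Big).\tag{7}
$$
Write $t=t_j$, and note that $\sigma\iota\le\sigma\sqrt{\iota\Gamma^j\theta_j}$. If $t\le2\max\{\theta_j,t_{j-1}\}$, then (7) follows directly from (5).

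Otherwise, every stage $u\in I_1(t)\cup I_2(t)$ satisfies $\max\{\theta_j,t_{j-1}\}<u<t_j$. Throughout such a stage, $N^\star<(1+2\epsilon)\Gamma^ju$ by the definition of $t_j$. If $j\ge1$, we also have $N^\star>\Gamma^{j-1}u$ by (6). The only notch in this range is $\Gamma^ju$.

By Lemma 1(ii), $N^\star$ equals this notch in some episode of $I_1(t)$. Hence $(1-2\epsilon)\Gamma^jt\le N^\star\le\nu_j$ throughout $I_2(t)$. Lemma 1(i) then gives a count $m$ in this interval with
$$
U_m\le m\sigma\sqrt{\iota/q_t}\le8\sigma\Gamma^j\sqrt{\iota\kappa\Gamma}\le\sigma\sqrt{\iota\Gamma^j\theta_j}.
$$
Since $\nu_j-m\le5\epsilon\Gamma^jt$, applying (5) to $U_{\nu_j}-U_m$ proves (7).

**Step 3: escapes happen early.** Let $\mathcal F_n$ be generated by the first $n$ rewards of $a^\star$ and all rewards of the other pairs. We check that $\nu_j$ is a stopping time for this filtration.

For a stage $u\in[\theta_j,T)$, put $m_u=\lceil(1+2\epsilon)\Gamma^ju\rceil$. Simulate the run until either stage $u$ ends or $a^\star$ has been chosen $m_u$ times. This uses only $\mathcal F_{m_u}$. In the first case we have observed whether $t_j\le u$, and in the second case $t_j\le u$ necessarily holds. Thus $\{\nu_j\le m_u\}=\{t_j\le u\}\in\mathcal F_{m_u}$, as required.

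Set $x_j=\mathbb E\sqrt{vt_j}$. The event $\mathcal E$ is independent of the start states, and its complement contributes at most $\sigma$ to $\mathbb EU_{\nu_j}^+$. Lemma 2, inequality (7) and $\nu_j\ge\Gamma^jt_j$ give
$$
x_j\le4\iota^{3/2}\big(\sigma\sqrt{\theta_j}+x_{j-1}+\iota^{-2}x_j\big).
$$
Because $4\iota^{3/2}\le\iota^2/4$, this implies
$$
x_j\le\frac{\iota^2}3\big(\sigma\sqrt{\theta_j}+x_{j-1}\big).
$$
We have $x_{-1}=0$ and $\sqrt{\theta_{j+1}}=\iota^2\sqrt{\theta_j}$, so induction yields
$$
x_j\le\sigma\sqrt{\theta_{j+1}}.\tag{8}
$$
This also holds for $j=J$, since $t_J=T<\theta_J$.

**Step 4: the underestimate.** Define
$$
Z=\sigma\theta_0+\sum_{j=0}^J\sqrt{\iota vt_j/\Gamma^{j-1}}.
$$
By (8),
$$
\mathbb EZ\le\sigma\kappa\Gamma^2+(J+1)\sigma\Gamma^2\sqrt{\iota\kappa}\le\iota^{10}\kappa\sigma,
$$
which proves part (ii).

For part (i), work on $\mathcal E$ and consider an episode of stage $t$ with $N^\star\ge1$. If $t<\theta_0$, then $\mu^\star-\hat\mu^\star\le\sigma\le Z/t$.

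Otherwise, let $j\le J$ be the least index with $t\le t_j$. Then $N^\star\ge\Gamma^{j-1}t$. For $j\ge1$ this is (6). For $j=0$, Lemma 1(ii) applied to $I_2(t)$ gives $N^\star\ge(1-\epsilon)t\ge t/\Gamma$. By (5),
$$
t(\mu^\star-\hat\mu^\star)\le\sqrt{\iota vt/\Gamma^{j-1}}+\sigma\iota\Gamma\le Z,
$$
where the last step uses $t\le t_j$ and $\iota\Gamma\le\theta_0$. ∎

## Appendix C: The remaining upper bounds

Let $\mathcal G$ be the event that, for every pair and every $N\le K$, the mean of its first $N$ rewards is within $\sqrt{\iota/N}$ of its true mean. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le1/K$.

### C.1 Proof of Proposition 1

In a noiseless instance, a tried action with gap $\Delta>0$ is chosen only while its count is at most $\lambda/\Delta$. It therefore costs at most $1+\lambda\le2\lambda$.

In a general instance, on $\mathcal G$ every estimation error is at most $\sqrt{\iota/N}\le\lambda/N+\iota/\lambda$. So a chosen action with count $N\ge1$ has gap at most $2\lambda/N+2\iota/\lambda$. Summing gives
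$$
\mathcal R_1\le1+M+2\lambda M(1+\log K)+2\iota K/\lambda.
$$
The claim follows from $\lambda M\le K/\lambda$. ∎

### C.2 Proof of Proposition 2

With one state and two actions, either action's visit times determine the whole action history. The two bonuses may therefore be arbitrary functions of that history. A bonus of 2 on one action and 0 on the other forces the former.

**Queries.** Group the episodes into rounds in which each action is taken once. The first round consists of the two initial trials. Let $Y_i\in[-1,1]$ be the reward of action 1 minus that of action 2 in round $i$. Write $\delta=\mathbb EY_i$, and let $\bar Y_i$ be the running mean.

In round $i+1$, the bonuses $(0,\beta)$ make the planner take action 1 first exactly when $\bar Y_i\ge\beta$. The other action is then forced. Each round thus answers one threshold query, at regret $|\delta|$.

**The bonus.** Run the following procedure until the $K$ episodes are used up.

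1. Use $\lceil\log_2(4K^2)\rceil$ queries to bisect $[-2,2)$, ending with an interval $[x,x+\eta)$ with $\eta\le K^{-2}$.
2. Let $n=\lceil12\log K/(|x|+1/K)\rceil$, and perform up to $n+1$ checks. A check consists of two consecutive queries, and it passes if $\bar Y_i\ge x$ and $\bar Y_{i+1}<x+\eta$.
3. If a check fails, switch permanently to the bonus $\sqrt{\iota/N_k}$.
4. If all checks pass, permanently force action 1 when $x\ge0$, and action 2 otherwise.

**Regret.** The first round and the bisection cost $O(\log K)$.

If a check and its predecessor both pass, the identity $Y_i=i\bar Y_i-(i-1)\bar Y_{i-1}$ gives
$$
Y_i>x-1/K\qquad\text{and}\qquad Y_{i+1}<x+1/K.
$$
Put $g=|\delta-x|-1/K$. If $g>0$, Markov's inequality applied to $1+Y_i$ or $1-Y_{i+1}$ shows that one of these inequalities has probability at most $1-g/3$. Conditionally on $x$, different checks involve independent pairs $(Y_i,Y_{i+1})$.

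The expected number of checks is therefore at most $n+1$, and it is also at most $1+3/g$ when $g>0$. Each check costs $2|\delta|\le2(|x|+1/K+g^+)$, so the checks cost $O(\log K)$ in expectation.

A wrong commitment in step 4 costs at most 2 if $|\delta|\le2/K$. If $|\delta|>2/K$, a wrong commitment requires
$$
g=|\delta|+|x|-1/K\ge|x|+1/K.
$$
Its probability is then at most $(1-g/3)^n\le K^{-4}$.

In a noiseless instance no check fails, so the total regret is $O(\log K)$. After a failed check, on $\mathcal G$ each chosen action has gap at most $2\sqrt{\iota/N_k}$. This adds $O(\sqrt{K\log K})$ regret. ∎
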